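# Signed Size-Change Termination in the Untyped λ-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is given that certifies call-by-value termination of an untyped λ-expression, or of all members of a regular set of λ-expressions. It strengthens the size-change analysis of Jones and Bohr by asking less of each loop. A decrease in size is required only if the loop's data flow has an *odd* cycle, where parity counts the passages from a function to its argument. The algorithm is proven sound and runs in exponential time.

It accepts every program that the Jones–Bohr analysis accepts. Although it uses no types, it also accepts every expression, with bound variables named apart, that is typable with simple types or with monomorphic positive recursive types. Further, it accepts a program whose termination on all Church numerals is unprovable in Peano arithmetic. By contrast, ordinary size-change analysis of closure sizes, over any finite call graph, certifies only programs with multiply recursive time bounds.

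## 1. Introduction

Jones and Bohr [10] carried the size-change principle of Lee, Jones and Ben-Amram [13] over to the pure untyped λ-calculus. Their main theorem concerns a computable call graph. If every infinite path in this graph makes some closure shrink infinitely often, then the program terminates under call-by-value (CBV) on all inputs from a given regular set.

Many higher-order programs terminate for a different reason: no function is fed back to itself in a harmful way. The test of [10] does not use this reason. In particular, the conjecture that it accepts all simply typed expressions was refuted by Sereni [10, §7.8]. This paper makes both reasons part of one type-free test.

### Contribution of this paper

Beside each size-change graph we compute a *signed graph*, which records where values may flow. We prove that a loop needs a decreasing thread only if its signed graph has an odd cycle. Below, $\mathcal H_{\varepsilon_0}$ is the Hardy function of index $\varepsilon_0$.

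**Theorem 1.1.** *There is an algorithm that takes a closed λ-expression $P$, possibly containing nonterminals of a λ-regular grammar, and accepts or rejects it in time $2^{O(n^4)}$, where $n$ is the size of $P$ and the grammar. It has these properties.*

1. *If $P$ is accepted, then every instance of $P$ terminates under CBV.*
2. *Every $P$ accepted by the analysis of [10] is accepted.*
3. *Every $P$ with a positive recursive typing (Definition 6.1) is accepted. In particular, so is every simply typable closed expression whose bound variables are distinct.*
4. *There is a closed pure expression $E$ such that "$E$ applied to an arbitrary Church numeral" is accepted, and $E$ takes at least $\mathcal H_{\varepsilon_0}(m)-m$ β-steps on the numeral $m$. Peano arithmetic does not prove that $E$ terminates on all Church numerals.*

Part 3 is the property that was conjectured for the original analysis. Part 4 cannot be had by improving the call graph. Theorem 7.1 shows that the ordinary size-change condition forces a multiply recursive time bound, for *any* finite call graph whose parameters are numbers bounded by the size of the current state. Any such analysis can also be combined with ours without loss (Corollary 5.5).

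The expression $E$ is not strongly normalising either. Its acceptance therefore depends on using sizes and signs together.

### 1.1. Related work

*Termination of higher-order programs by size change.* The closest work is [10], whose call graph and size-change graphs we use unchanged. Sereni and Jones [23] extend it to an ML-like language. Sereni [24] studies more precise call graphs, including $k$-limited ones, while keeping the termination criterion. Nguyễn et al. [16] monitor size change at run time and verify the resulting contracts. Kuwahara et al. [11] give a method for typed programs that is complete relative to reachability analysis and ranking function inference. The multiply recursive bound for first-order programs is due to Ben-Amram [1], and Theorem 7.1 is its analogue for closures.

*Termination by types.* Lemma 3.4 applies Tait's computability argument [26] to a single run. Lemma 3.5 adapts the monotone fixed point argument behind Mendler's normalisation theorem for positive recursive types [15]. Palsberg and O'Keefe [17] relate flow analysis to recursive types.

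Size change and circular proofs have been combined with *given* types by Blanqui, Genestier and Hermant [3], Hyvernat [9], Lepigre and Raffalli [14], and Curzi and Das [7]. Some of these systems go far beyond Peano arithmetic, and we do not claim to subsume them. Our algorithm receives only a bare expression, which need not have a positive typing.

*Paradoxes and games.* The role of odd cycles in systems of Boolean equations goes back to Richardson [20]. Infinite systems such as Yablo's [27] are studied in [19]. The idea of following a value from a function to its argument was suggested by the analyses of infinite interactions by Coquand [6] and by Clairambault and Harmer [5].

## 2. The call-by-value λ-calculus with regular inputs

We recall the setting of [10], in a form that lets us refer to individual steps of a run.

### 2.1. Programs and their instances

**Definition 2.1.** *Expressions* are given by $e::=x\mid A\mid e\,e\mid\lambda x.e$. Here $A$ ranges over the nonterminals of a finite grammar with productions $A::=e$. We assume that each nonterminal derives some pure expression; useless productions can be deleted beforehand.

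- The sets $\mathit{fv}(e)$ are the least solution of the usual equations together with $\mathit{fv}(A)=\bigcup_{A::=e}\mathit{fv}(e)$.
- A *program* is an expression $P$ with $\mathit{fv}(P)=\emptyset$.
- $\mathit{Sub}(P)$ is the least set that contains $P$ and is closed under taking subexpressions and under passing from $A$ to the right side of a production for $A$.
- An *instance* of $P$ is a finite syntax tree obtained by expanding all nonterminals. Each nonterminal is kept as a unary node above its expansion.

Every subtree of an instance has a *label* in $\mathit{Sub}(P)$, namely the expression of which it is an expansion. By the free variables of the subtree we mean those of its label.

*Example.* The grammar $C::=\lambda f.\lambda z.A$, $A::=z\mid f\,A$ generates the Church numerals $c_m=\lambda f.\lambda z.f^m z$.

### 2.2. A run is a tree

Fix an instance $Q$. A *state* $e:\rho$ consists of a subtree $e$ of $Q$ and a map $\rho$ from $\mathit{fv}(e)$ to values. A *value* is a state whose expression is an abstraction, and the label of that abstraction is its *code*. States are finite objects, and environments are always silently restricted to the free variables. The *size* of a state is
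$$\|e:\rho\|=|e|+\sum_{y\in\mathit{fv}(e)}\|\rho(y)\|,$$
where $|e|$ is the number of nodes of $e$.

A *name path* selects a part of a state. The empty path $\epsilon$ selects the state itself. The path $yp$ selects in $e:\rho$ what $p$ selects in $\rho(y)$.

**Definition 2.2** (Computation tree). Each node $u$ carries a state $s_u$ and may *return* a value $v_u$. The root carries $Q:[\,]$.

- A node with state $x:\rho$ is a leaf and returns $\rho(x)$.
- A node whose state is a value is a leaf and returns that value.
- A nonterminal node $u$ has one child $u.n$, carrying the expansion in the same environment. It returns whatever $u.n$ returns.
- A node $u$ with state $e_1e_2:\rho$ has a child $u.r$ with state $e_1:\rho$. If $u.r$ returns $\lambda x.e_0:\rho_0$, there is a second child $u.d$ with state $e_2:\rho$. If $u.d$ returns $v$, there is a third child $u.c$ with state $e_0:\rho_0[x\mapsto v]$, and $u$ is a *call* with *bound variable* $x$. The node $u$ returns whatever $u.c$ returns.

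This is the environment semantics of [10, §3], apart from idle steps at nonterminals and some bindings that are never read. Thus $Q$ terminates exactly when the root returns, and the calls are its β-steps. A node that returns has a finite subtree. A node that does not return has exactly one child that does not return, its last. This gives the following lemma of [10].

**Lemma 2.3.** *If $Q$ does not terminate, the nodes that do not return form one infinite branch $u_0,u_1,\ldots$, called the spine.*

The *events* of the run are the entry to each node and the exit from each node that returns. They are ordered depth first, from left to right. Each event has finitely many predecessors.

## 3. Nontermination is paradoxical

We attach to each run a system of Boolean equations that has no solution when the run is infinite.

### 3.1. Tracing values through a run

**Definition 3.1** (Flow graph). The vertices of the flow graph are called *sites*.

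- There is an *entry site* $\mathrm{in}(u,p)$ for each node $u$ and each nonempty name path $p$ of $s_u$.
- If $u$ returns, there is an *exit site* $\mathrm{out}(u,p)$ for each name path $p$ of $v_u$, including $\epsilon$.

A site *holds* the value selected by its path. The *copy edges* below have parity 0. Each is present whenever both its ends exist.

| Node $u$ | Copy edges |
|---|---|
| variable $x$ | $\mathrm{in}(u,xp)\to\mathrm{out}(u,p)$ |
| abstraction | $\mathrm{in}(u,p)\to\mathrm{out}(u,p)$ |
| nonterminal | $\mathrm{in}(u,p)\to\mathrm{in}(u.n,p)$ and $\mathrm{out}(u.n,p)\to\mathrm{out}(u,p)$ |
| application | $\mathrm{in}(u,p)\to\mathrm{in}(u.r,p)$ and $\mathrm{in}(u,p)\to\mathrm{in}(u.d,p)$ |
| call binding $x$, in addition | $\mathrm{out}(u.r,p)\to\mathrm{in}(u.c,p)$, $\ \mathrm{out}(u.d,p)\to\mathrm{in}(u.c,xp)$ and $\mathrm{out}(u.c,p)\to\mathrm{out}(u,p)$ |

For a call $u$ binding $x$, the site $\kappa(u)=\mathrm{out}(u.r,\epsilon)$ holds the function being called. Two further edges leave it, whenever their targets exist:

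- the *argument edge* $\kappa(u)\to\mathrm{in}(u.c,x)$, of parity 1;
- the *result edge* $\kappa(u)\to\mathrm{out}(u,\epsilon)$, of parity 0.

The parity of a path is the sum, modulo 2, of the parities of its edges.

The next lemma follows by inspecting the edges.

**Lemma 3.2.**

1. *The two ends of a copy edge hold the same value. If $y$ is free in that value, appending $y$ to both name paths gives another copy edge.*
2. *Every edge leads to a site of a strictly later event.*
3. *An edge that enters the subtree of $u$ ends at an entry site of $u$. An edge that leaves this subtree starts at an exit site of $u$.*

### 3.2. The equations of a run

For a site $z$, let $\mathit{Use}(z)$ be the set of calls $w$ such that $\kappa(w)$ can be reached from $z$ by zero or more copy edges. For a call $w$ binding $x$, put
$$\mathit{Arg}(w)=\mathit{Use}(\mathrm{in}(w.c,x)),\qquad \mathit{Res}(w)=\mathit{Use}(\mathrm{out}(w,\epsilon)).$$
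Each of these sets is empty if the site does not exist.

**Definition 3.3.** A *solution* is a predicate $K$ on calls such that, for every call $w$,
$$K(w)\iff\Big(\big(\forall w'\in\mathit{Arg}(w).\,K(w')\big)\Rightarrow\big(w\text{ returns and }\forall w'\in\mathit{Res}(w).\,K(w')\big)\Big).\tag{1}$$

Informally, $K(w)$ says that if the argument of $w$ behaves well wherever it is later called, then $w$ returns a result that also behaves well.

*Example.* The run of $\Omega=(\lambda x.xx)(\lambda y.yy)$ has calls $w_0,w_1,\ldots$. None returns, and $\mathit{Arg}(w_i)=\{w_j\mid j>i\}$. So $K(w_i)$ asserts that some later $K(w_j)$ is false. This is a form of Yablo's paradox, and there is no solution.

**Lemma 3.4.** *If the run of $Q$ has a solution, then $Q$ terminates.*

*Proof.* Let $K$ be a solution. Call a site $z$ *good* if $K$ holds throughout $\mathit{Use}(z)$. Goodness is passed forwards along copy edges. We prove the following for all nodes $u$, by induction on the size of the expression of $s_u$:

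> If $\mathrm{in}(u,y)$ is good for every free variable $y$, then $u$ returns and $\mathrm{out}(u,\epsilon)$ is good.

The lemma is the case where $u$ is the root.

*Variable $x$.* Use the edge $\mathrm{in}(u,x)\to\mathrm{out}(u,\epsilon)$.

*Nonterminal.* Apply the induction hypothesis to $u.n$.

*Application.* By induction $u.r$ returns and $\mathrm{out}(u.r,\epsilon)$ is good. The same then holds for $u.d$. So $u$ is a call, say binding $x$, and $K(u)$ holds because $u\in\mathit{Use}(\kappa(u))$. If $\mathrm{in}(u.c,x)$ exists, it is good, being the target of a copy edge from $\mathrm{out}(u.d,\epsilon)$. Now (1) gives the conclusion.

*Abstraction $\lambda x.e_0$.* The node returns. Let $w\in\mathit{Use}(\mathrm{out}(u,\epsilon))$; we must prove $K(w)$. By Lemma 3.2(1), the expression of $w.c$ is $e_0$. By the same lemma, for each $y\in\mathit{fv}(\lambda x.e_0)$ there is a path of copy edges
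$$\mathrm{in}(u,y)\to\mathrm{out}(u,y)\to^*\mathrm{out}(w.r,y)\to\mathrm{in}(w.c,y).$$
Hence $\mathrm{in}(w.c,y)$ is good.

Assume that $K$ holds throughout $\mathit{Arg}(w)$. Then $\mathrm{in}(w.c,x)$ is good too, if it exists. Since $e_0$ is smaller than $\lambda x.e_0$, the induction hypothesis applies to $w.c$. So $w.c$ returns and $\mathrm{out}(w.c,\epsilon)$ is good. Therefore $w$ returns and $\mathrm{out}(w,\epsilon)$ is good. We have proved the right side of (1), and $K(w)$ follows. ∎

### 3.3. A paradox needs infinitely many conflicts of parity

A *colouring* is a map $\chi$ from sites to $\mathbb Z_2$. An edge $z\to z'$ is a *conflict* if its parity differs from $\chi(z)+\chi(z')$.

**Lemma 3.5.** *If, for some colouring, no path contains infinitely many conflicts, then the run has a solution.*

*Proof.* Write $z\sqsupset z'$ if some path from $z$ to $z'$ contains a conflict. By hypothesis this relation is well-founded, so it assigns an ordinal rank to each site. Rank does not increase along any path, and it decreases along a path containing a conflict. Give a call $w$ the rank and colour of $\kappa(w)$.

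We define $K$ by recursion on rank. Let $Z$ be the set of calls of rank $\alpha$, and suppose $K$ is known on all calls of smaller rank. For $w\in Z$, each $w'\in\mathit{Arg}(w)$ has an odd path from $\kappa(w)$ to $\kappa(w')$, and each $w'\in\mathit{Res}(w)$ has an even one. These calls therefore have rank at most $\alpha$, so the right side of (1) defines a map $\{0,1\}^Z\to\{0,1\}^Z$.

If such a $w'$ lies in $Z$, its path has no conflict. Thus members of $\mathit{Arg}(w)\cap Z$ have the colour opposite to that of $w$, and members of $\mathit{Res}(w)\cap Z$ have the same colour as $w$. The right side of (1) is antitone in the former and monotone in the latter.

Order the coordinates of colour 0 by $0<1$, and those of colour 1 by $1<0$. The map is monotone on the resulting complete lattice, so it has a fixed point by the Knaster–Tarski theorem. Take this as $K$ on $Z$. ∎

## 4. Size-change analysis with signs

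A *size-change graph* between two finite sets of parameters has arcs $p\xrightarrow{=}p'$ and $p\xrightarrow{\downarrow}p'$, which we read as $\ge$ and $>$. The composite $G;G'$ has an arc wherever there is a two-step path. That arc is strict if some such path contains a strict arc [13].

**Definition 4.1.** A *signed graph* between two finite sets of *places* is a set of arcs $a\xrightarrow{\pi}b$ with $\pi\in\mathbb Z_2$. Two places may be joined by arcs of both parities. Composition is given by
$$H;H'=\{a\xrightarrow{\pi+\pi'}c\mid a\xrightarrow{\pi}b\in H\text{ and }b\xrightarrow{\pi'}c\in H'\text{ for some }b\}.$$

**Definition 4.2.** A *description* is a finite directed multigraph. Each vertex has a finite set of parameters and a finite set of places. Each edge carries a pair $(G,H)$, consisting of a size-change graph and a signed graph between the corresponding sets.

The description is *safe* for $P$ if the following holds for every instance. Each node $u$ of the computation tree can be given a vertex $q_u$, a natural number $|u|_p$ for each parameter $p$ of $q_u$, and a place of $q_u$ for each entry site of $u$. This must be done so that for every child $u'$ of $u$, some edge $q_u\to q_{u'}$ carries a pair $(G,H)$ with these properties:

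- **(S1)** An arc $p\xrightarrow{=}p'$ of $G$ implies $|u|_p\ge|u'|_{p'}$. An arc $p\xrightarrow{\downarrow}p'$ implies $|u|_p>|u'|_{p'}$.
- **(S2)** If a path of parity $\pi$ leads from an entry site of $u$ with place $a$ to an entry site of $u'$ with place $b$, then $a\xrightarrow{\pi}b\in H$.

Thus $G$ lists relations that must hold, while $H$ includes every flow that may occur. A *loop* is the componentwise composite of the pairs along a nonempty closed walk. It is *idempotent* if $G;G=G$ and $H;H=H$.

The ordinary *size-change condition* ignores $H$. It requires an infinitely descending thread along every infinite walk. Equivalently, every loop with $G;G=G$ has an arc $p\xrightarrow{\downarrow}p$ [13].

**Definition 4.3** (The signed size-change condition). For every idempotent loop $(G,H)$: if $H$ has an arc $a\xrightarrow{1}a$, then $G$ has an arc $p\xrightarrow{\downarrow}p$.

The ordinary condition plainly implies the signed one.

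**Theorem 4.4.** *If a description is safe for $P$ and satisfies the signed size-change condition, then every instance of $P$ terminates.*

*Proof.* Suppose that an instance does not terminate, and let $u_0,u_1,\ldots$ be its spine. Choose an edge of the description for each step, as in Definition 4.2. For $i<j$, let $(G_{ij},H_{ij})$ be the composite from $u_i$ to $u_j$. This pair satisfies (S1) for $u_i$ and $u_j$. It also satisfies (S2), because by Lemma 3.2 a path between their entry sites passes through an entry site of each intermediate spine node.

By Ramsey's theorem there are $i_0<i_1<\cdots$ such that all the nodes $u_{i_j}$ have the same vertex, and all composites between two of them equal one pair $(G,H)$. This pair is an idempotent loop. By (S1), $G$ has no arc $p\xrightarrow{\downarrow}p$. So $H$ has no arc $a\xrightarrow{1}a$. Since $H;H=H$, it has no odd closed walk at all.

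Choose a base place in each strongly connected component of $H$. Let $\chi_0(a)$ be the parity of any walk to $a$ from the base of its component. This is well defined, and
$$\chi_0(a)+\pi=\chi_0(b)\quad\text{for every arc }a\xrightarrow{\pi}b\text{ within a component.}\tag{2}$$

Let *cut $j$* consist of the entry sites of $u_{i_j}$. Let *block $j$* consist of the sites whose events lie from the entry to $u_{i_j}$ up to, but not including, the entry to $u_{i_{j+1}}$. A path from cut $j$ to cut $j+1$ is *internal* if the places of its two ends lie in one component of $H$.

Suppose that a site $z$ of block $j$ lies on an internal path from cut $j$ to cut $j+1$. If the path starts at place $a$ and reaches $z$ with parity $\pi$, put $\chi(z)=\chi_0(a)+\pi$. Give all other sites the colour 0.

To see that $\chi$ is well defined, take two internal paths through $z$. Let the first go from place $a$ to place $b$, with parities $\pi$ before $z$ and $\sigma$ after $z$. Let the second have the corresponding data $a',b',\pi',\sigma'$. Exchanging their second halves and using (S2) gives arcs
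$$a'\xrightarrow{\pi'+\sigma}b\qquad\text{and}\qquad a\xrightarrow{\pi+\sigma'}b'$$
of $H$. Hence all four places lie in one component. By (2),
$$\chi_0(a)+\pi+\sigma=\chi_0(b)=\chi_0(a')+\pi'+\sigma,$$
so the two definitions of $\chi(z)$ agree.

Now take any infinite path in the flow graph. By Lemma 3.2 it meets cut $j$ for all large $j$, say at place $a_j$. These places form a walk in the finite graph $H$, so they eventually stay in one component. From then on the path is a concatenation of internal paths.

Along each of these, $\chi$ starts at $\chi_0(a_j)$ and changes by the parity of each edge. This includes the last edge, by (2), since that edge ends at a site of colour $\chi_0(a_{j+1})$. So the infinite path has only finitely many conflicts.

By Lemmas 3.5 and 3.4 the instance terminates, a contradiction. ∎

## 5. Constructing a safe description by abstract interpretation

### 5.1. The call graph

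**Definition 5.1** (Approximate evaluation and call rules, from [10]). All expressions range over $\mathit{Sub}(P)$.

- (Value) $\lambda x.e\Downarrow\lambda x.e$.
- (Var) $x\Downarrow v$, if $e_1e_2\in\mathit{Sub}(P)$, $e_1\Downarrow\lambda x.e_0$ and $e_2\Downarrow v$.
- (Operator), (Operand) $e_1e_2\to_r e_1$ and $e_1e_2\to_d e_2$.
- (Gram) $A\to_n e$, if $A::=e$.
- (Call) $e_1e_2\to_c e_0$, if $e_1\Downarrow\lambda x.e_0$ and $e_2\Downarrow v_2$.
- (Result) $e\Downarrow v$, if $e'\Downarrow v$ and either $e\to_c e'$ or $e\to_n e'$.

Put $\mathit{Val}(x)=\{v\mid x\Downarrow v\}$. Let the sets $\mathit{In}(x)$ be the least ones such that $\mathit{Val}(x)\subseteq\mathit{In}(x)$, and $\mathit{In}(y)\subseteq\mathit{In}(x)$ whenever $v\in\mathit{Val}(x)$ and $y\in\mathit{fv}(v)$. Thus $\mathit{In}(x)$ lists the codes that may occur anywhere inside a value of $x$.

The parameters and places of an expression are
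$$\mathit{Par}(e)=\mathit{fv}(e)\cup\{\epsilon\},\qquad \mathit{Pl}(e)=\{(y,\ell)\mid y\in\mathit{fv}(e),\ \ell\in\mathit{In}(y)\}.$$

### 5.2. Generating the two graphs

A judgement from $e$ to $e'$ will carry a size-change graph from $\mathit{Par}(e)$ to $\mathit{Par}(e')$, and a signed graph from $\mathit{Pl}(e)$ to $\mathit{Pl}(e')\cup\{\bullet\}$. The extra target $\bullet$ stands for the value that $e$ returns. For $r\in\{=,\downarrow\}$ put
$$\mathit{id}^{\,r}_e=\{\epsilon\xrightarrow{r}\epsilon\}\cup\{y\xrightarrow{=}y\mid y\in\mathit{fv}(e)\},\qquad I_e=\{a\xrightarrow{0}a\mid a\in\mathit{Pl}(e)\}.$$

**Definition 5.2** (Graph generation). The conclusions of the rules carry the following pairs $(G,H)$. The first components are those of [10].

- (Value): $(\mathit{id}^{=}_{\lambda x.e},I_{\lambda x.e})$.
- (Operator), (Operand), with target $e_i$: $(\mathit{id}^{\downarrow}_{e_i},I_{e_i})$.
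- (Gram): $(\mathit{id}^{=}_e,I_e)$.
- (Var):
$$G=\{x\xrightarrow{=}\epsilon\}\cup\{x\xrightarrow{\downarrow}y\mid y\in\mathit{fv}(v)\},$$
$$H=\{(x,v)\xrightarrow{0}\bullet\}\cup\{(x,\ell)\xrightarrow{0}(y,\ell)\mid (y,\ell)\in\mathit{Pl}(v)\}.$$
- (Call), where the premises carry $(G_1,H_1)$ and $(G_2,H_2)$, and $y,z$ denote variables. The graph $G$ consists of:
  - each arc $y\xrightarrow{r}z$ of $G_1$, and $\epsilon\xrightarrow{\downarrow}z$ for each $\epsilon\xrightarrow{r}z\in G_1$;
  - if $x\notin\mathit{fv}(e_0)$, the arc $p\xrightarrow{\downarrow}\epsilon$ for each $p\xrightarrow{r}\epsilon\in G_1$;
  - if $x\in\mathit{fv}(e_0)$, the arc $y\xrightarrow{r}x$ for each $y\xrightarrow{r}\epsilon\in G_2$, and $\epsilon\xrightarrow{\downarrow}x$ if $G_2$ has an arc from $\epsilon$ to $\epsilon$.

  The graph $H$ consists of all arcs of $H_1$ and, if $x\in\mathit{fv}(e_0)$, also of:
  - $a\xrightarrow{\pi}(x,\ell)$ for each $a\xrightarrow{\pi}(y,\ell)\in H_2$;
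  - $a\xrightarrow{\pi}(x,v_2)$ for each $a\xrightarrow{\pi}\bullet\in H_2$;
  - $a\xrightarrow{\pi+1}(x,v_2)$ for each $a\xrightarrow{\pi}\bullet\in H_1$.
- (Result), where $e\to e'$ carries $(G',H')$ and $e'\Downarrow v$ carries $(G'',H'')$: $G=G';G''$, and $H$ consists of $H';H''$ together with the arcs of $H'$ that end at $\bullet$.

The description $\mathit{flow}(P)$ has as vertices the expressions reachable from $P$ by $\to$-judgements. Its edges are the derivable annotated $\to$-judgements, with the arcs into $\bullet$ deleted.

**Lemma 5.3.** *The description $\mathit{flow}(P)$ is safe for $P$, with numbers satisfying $|u|_p\le\|s_u\|$.*

The proof is in Appendix A. The algorithm of Theorem 1.1 accepts $P$ if $\mathit{flow}(P)$ satisfies the signed size-change condition.

**Theorem 5.4.** *Acceptance can be decided in time $2^{O(n^4)}$, and parts 1 and 2 of Theorem 1.1 hold.*

*Proof.* An expression has $O(n)$ parameters and $O(n^2)$ places. So there are $2^{O(n^4)}$ possible annotated judgements and composites. Applying the rules exhaustively, closing under composition and testing the idempotent loops takes time polynomial in that number.

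Part 1 follows from Lemma 5.3 and Theorem 4.4. For part 2, erasing the signed graphs from $\mathit{flow}(P)$ leaves the annotated call graph of [10]. Acceptance there implies the ordinary size-change condition for this graph, and hence the signed condition. ∎

*Example.* In $\Omega$, the expression $y\,y$ has the single place $a=(y,\lambda y.yy)$. Its loop has $G=\{y\xrightarrow{=}y\}$ and $H=\{a\xrightarrow{0}a,\ a\xrightarrow{1}a\}$. This loop is idempotent, odd and not descending, so $\Omega$ is rejected.

### 5.3. Other call graphs can be added

Let $\mathcal D$ be any finite graph, annotated with size-change graphs only, that is safe for $P$ as regards (S1). Form the product of $\mathcal D$ and $\mathit{flow}(P)$. Its vertices and edges are pairs. Its parameter sets and size-change graphs are disjoint unions. Its places and signed graphs come from $\mathit{flow}(P)$.

**Corollary 5.5.** *The product is safe for $P$. It satisfies the signed condition whenever $\mathcal D$ satisfies the ordinary condition or $\mathit{flow}(P)$ satisfies the signed one.*

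*Proof.* For safety, pair the two assignments. An idempotent loop of the product projects to an idempotent loop in each factor, and either hypothesis supplies the required strict arc. ∎

## 6. Positive types leave no odd loops

Types are used here only to reason about the algorithm.

**Definition 6.1.** A *type graph* is a finite set of type names. Each name is either atomic or has one defining equation $\tau=\tau'\to\tau''$. The equation gives an edge of parity 1 from $\tau$ to $\tau'$, and an edge of parity 0 from $\tau$ to $\tau''$. Different names may have the same right side.

A *typing* of $P$ assigns a name $\tau(\cdot)$ to each variable and each member of $\mathit{Sub}(P)$, subject to these conditions:

- the equation of $\tau(\lambda x.e)$ has right side $\tau(x)\to\tau(e)$;
- for each application $e_1e_2$, the equation of $\tau(e_1)$ has right side $\tau(e_2)\to\tau(e_1e_2)$;
- $\tau(A)=\tau(e)$ for each production $A::=e$.

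The typing is *positive* if its type graph has no odd closed walk.

This is the positivity condition of [15], expressed as a property of a graph. A simple typing of a closed expression with distinct bound variables gives a typing whose graph is acyclic.

**Lemma 6.2.** *Fix a typing of $P$, not necessarily positive.*

1. *If $e\Downarrow e'$, $e\to_c e'$ or $e\to_n e'$, then $\tau(e)=\tau(e')$.*
2. *In a judgement with left side $e$, give the place $(y,\ell)$ the type $\tau(\ell)$, and give $\bullet$ the type $\tau(e)$. For each arc $a\xrightarrow{\pi}b$ of the judgement, the type graph has a walk, possibly empty, of parity $\pi$ from $\tau(a)$ to $\tau(b)$.*

*Proof.* Both parts are by induction on derivations.

(1) In (Var) and (Call), the premises give $\tau(e_1)=\tau(\lambda x.e_0)$. This name has only one equation, so $\tau(x)=\tau(e_2)$ and $\tau(e_0)=\tau(e_1e_2)$. The conclusions follow. The other rules are immediate.

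(2) In (Var), both ends of each arc have the same type, by (1). In (Call), an arc $a\xrightarrow{\pi}\bullet$ of $H_1$ gives a walk to $\tau(e_1)$. Extending it by the even edge to $\tau(e_1e_2)$ accounts for the arc into $\bullet$. Extending it by the odd edge to $\tau(e_2)=\tau(v_2)$ accounts for the arc into $(x,v_2)$. All other arcs of (Call) keep their parity and the types of their ends. In (Result), concatenate walks and use (1). The remaining rules generate identities. ∎

**Theorem 6.3.** *Every program with a positive typing is accepted.*

*Proof.* By Lemma 6.2, an arc $a\xrightarrow{1}a$ in a loop would give an odd closed walk at $\tau(a)$. So there is no such arc, and the signed condition holds. ∎

This is part 3 of Theorem 1.1.

*Example.* Sereni's expression $(\lambda a.a(\lambda b.a(\lambda c.\lambda d.d)))(\lambda e.e(\lambda f.f))$ is rejected in [10]. It is simply typable, so it is accepted here.

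## 7. An example beyond Peano arithmetic

### 7.1. What sizes alone can certify

**Theorem 7.1.** *Suppose a finite graph annotated with size-change graphs is safe for $P$ as regards (S1), with numbers $|u|_p\le\|s_u\|$. If it satisfies the ordinary size-change condition, then there is a multiply recursive function $f$ such that the computation tree of every instance $Q$ has at most $f(|Q|)$ nodes.*

The proof is in Appendix B. By Lemma 5.3 the theorem covers the analysis of [10]. It also covers refinements that distinguish finitely many contexts, or that follow the sizes or heights of finitely many deeper parts of a closure.

### 7.2. The Hardy functions

As in [21], we use the fundamental sequences
$$(\gamma+\omega^{\beta+1})[x]=\gamma+\omega^\beta\cdot(x+1),\qquad(\gamma+\omega^\mu)[x]=\gamma+\omega^{\mu[x]},\qquad\varepsilon_0[x]=\omega_{x+1}.$$
Here $\mu$ is a limit ordinal, $\omega_0=1$ and $\omega_{i+1}=\omega^{\omega_i}$. The Hardy functions are
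$$\mathcal H_0(x)=x,\qquad\mathcal H_{\alpha+1}(x)=\mathcal H_\alpha(x+1),\qquad\mathcal H_\mu(x)=\mathcal H_{\mu[x]}(x).$$
Put $L_\alpha(x)=\mathcal H_\alpha(x)-x$.

We use two classical facts [4, 22]. First, $\mathcal H_{\varepsilon_0}$ eventually exceeds every provably total computable function of Peano arithmetic (PA). Second, all multiply recursive functions are provably total in PA.

### 7.3. The program

The program computes $L_{\varepsilon_0}$ by iteration functionals of unbounded type level, a classical device (see [22]). It represents a functional as a function of a number and a stack of arguments, in the manner of Streicher and Reus [25]. To keep this representation positive it uses two copies of opposite polarity, and computes conversions between them level by level. This resembles Aczel's treatment of truth and falsity as two positive predicates (see [8]).

The following are textual abbreviations. After expansion, all binders are given distinct names. The variables $g,k$ of $W$ are bound in $\mathsf{iter}$, and $\mathit{suc},j$ are bound in $E$.

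$$\begin{aligned}
\mathsf{inc}&=\lambda r.\lambda f.\lambda z.\,f\,(r\,f\,z)\\
\overline 0&=\lambda z.\lambda h.\,z\\
\mathsf{succ}&=\lambda q.\lambda z.\lambda h.\,h\,q\\
\langle y,s\rangle&=\lambda c.\,c\,y\,s\\
\mathsf{nil}&=\lambda c.\,c_0\\
f*y&=\lambda x.\lambda s.\,f\,x\,\langle y,s\rangle\\
\Lambda y.e&=\lambda x.\lambda s.\,s\,(\lambda y.\lambda s'.\,e\,x\,s')\\
\mathsf{conv}&=\lambda f.\lambda x.\lambda s.\,f\,x\,\mathsf{nil}\\
a^+&=\lambda f.\,\Lambda y.\,a\,(f*(a\,y))\\
W&=\lambda t.\lambda n.\lambda y.\,n\,(k\,y)\,(\lambda p.\,t\,t\,p\,(g\,y))\\
\mathsf{iter}&=\lambda g.\lambda k.\,(\lambda w.\,w\,w)\,W\\
\mathsf{jump}&=\lambda a.\,\Lambda f.\,\Lambda y.\,\lambda x.\lambda s.\ \mathsf{iter}\,(\lambda z.\,f*(a\,z))\,(\lambda z.\,a\,z\,x\,s)\,(\mathit{suc}\;x)\,y\\
\mathsf{tick}&=\Lambda y.\,\lambda x.\lambda s.\ \mathsf{inc}\,(y\,(\mathit{suc}\;x)\,\mathsf{nil})\\
\mathsf{zero}&=\lambda x.\lambda s.\,c_0\\
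\mathsf{step}&=\lambda r.\lambda a.\lambda b.\lambda x.\lambda s.\ r\,a^+\,b^+\,(\mathit{suc}\;x)\,\langle b\,(j\,a),s\rangle\\
\mathsf{last}&=\lambda a.\lambda b.\lambda x.\lambda s.\ j\,a\,x\,s\\
E&=\lambda N.\,\big(\lambda\mathit{suc}.\,(\lambda j.\ N\ \mathsf{step}\ \mathsf{last}\ \mathsf{conv}\ \mathsf{conv}^{++}\ \overline0\ \langle\mathsf{tick},\langle\mathsf{zero},\mathsf{nil}\rangle\rangle)\ \mathsf{jump}\big)\ \mathsf{succ}
\end{aligned}$$

Here $c_0$ is the Church numeral zero. Let $C$ be the nonterminal for Church numerals, with variables of its own.

**Lemma 7.2.** *The program $E\,C$ is accepted. For each $m$, if the result of $E\,c_m$ is β-equal to $c_l$, then its evaluation makes at least $l$ calls.*

**Lemma 7.3.** *For every $m$, $E\,c_m=_\beta c_{L_{\varepsilon_0}(m)}$.*

The proofs are in Appendices C and D.

**Theorem 7.4.** *Part 4 of Theorem 1.1 holds for $E$. No graph as in Theorem 7.1 certifies $E\,C$ by the ordinary size-change condition, and $E$ is not strongly normalising.*

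*Proof.* By Lemma 7.2 and Theorem 5.4, $E\,c_m$ terminates. Evaluation preserves β-equality, so the two lemmas show that the number $t(m)$ of calls satisfies $t(m)+m\ge\mathcal H_{\varepsilon_0}(m)$.

If PA proved termination for all $m$, then $t(m)+m$ would be provably total in PA, which is impossible. Likewise $t$ has no multiply recursive bound. Since the instance $E\,c_m$ has size linear in $m$, Theorem 7.1 gives the second claim.

Finally, $(\lambda w.ww)W$ reduces to $W\,W$, which reduces to an expression containing $W\,W$. ∎

## 8. Concluding matters

An infinite CBV computation cannot decrease a size forever, and its data flow must contain a persistent conflict of parity. The analysis of Jones and Bohr uses the first fact. Using both gives a decidable test that accepts their programs, all positively typed programs, and a program in neither class whose termination is unprovable in PA.

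The test has not been implemented. Its flow analysis is monovariant, and we make no claim that it accepts all polymorphically typable expressions. Theorem 4.4 applies to any safe description, so it is available for more precise flow analyses. We leave open the exact class of functions that accepted programs compute.

## Appendix A. Proof of Lemma 5.3

Give each node the label of its expression as its vertex. In a state or value $s=e:\rho$, let the parameter $\epsilon$ denote $\|s\|$, and let $y$ denote $\|\rho(y)\|$. A site with name path $yp$ that holds a value with code $\ell$ gets the place $(y,\ell)$. A site $\mathrm{out}(u,\epsilon)$ gets $\bullet$. Say that $H$ *covers* a path if it has an arc of the same parity between the places of the path's ends.

We prove three claims together, by induction along the sequence of events.

- **(a)** In the state or value of the event, every binding of a variable $y$, at any depth, is to a value with code in $\mathit{Val}(y)$. It follows that $\ell\in\mathit{In}(y)$ for each place $(y,\ell)$ assigned above.
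- **(b)** At the entry to a child $u'$ of $u$, the corresponding $\to$-judgement between their labels is derivable with a pair $(G,H)$ satisfying (S1) and (S2). If $u'=u.c$, then $H$ also contains $a\xrightarrow{\pi}\bullet$ whenever a path of parity $\pi$ leads from an entry site of $u$ with place $a$ to $\kappa(u)$.
- **(c)** At the exit from $u$, the $\Downarrow$-judgement from the label of $u$ to the code of $v_u$ is derivable with a pair $(G,H)$. The inequalities of $G$ hold between $s_u$ and $v_u$, and $H$ covers all paths from entry sites to exit sites of $u$.

Claim (b) implies the lemma.

*Claim (a).* A new binding arises only on entry to a node $u.c$. Claim (c) for $u.r$ and $u.d$ then supplies the premises of (Var) for that binding.

*Entry to $u.r$, $u.d$ or $u.n$.* The expression becomes smaller and the environment is restricted. The only relevant paths are single copy edges that preserve the name path. So (Operator), (Operand) or (Gram) gives (b).

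*Entry to $u.c$.* Apply (Call) to the judgements given by (c) for $u.r$ and $u.d$. Property (S1) follows from these facts:

- $s_u$ is larger than $s_{u.r}$ and $s_{u.d}$, and agrees with them on their free variables;
- $s_{u.c}$ agrees with $v_{u.r}$ on the free variables of the latter;
- if $x$ is free in the body, then $s_{u.c}$ binds $x$ to $v_{u.d}$;
- if $x$ is not free in the body, then $\|s_{u.c}\|<\|v_{u.r}\|$.

A path from an entry site of $u$ to an entry site of $u.c$ first enters $u.r$ or $u.d$. It reaches an exit site of that child and then takes one more edge. There are three cases.

- The last edge is a copy edge from $u.r$. It preserves the place, so an arc of $H_1$ covers the path.
- The last edge is a copy edge from $u.d$. It changes $(y,\ell)$ to $(x,\ell)$, or $\bullet$ to $(x,v_2)$. The arcs obtained from $H_2$ cover the path.
- The last edge is the argument edge. It changes $\bullet$ to $(x,v_2)$ and adds 1 to the parity. The last clause of (Call) covers the path.

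Finally, paths to $\kappa(u)$ give arcs into $\bullet$ in $H_1$, and (Call) retains these.

*Exit from a variable or an abstraction.* The relevant paths are single copy edges. They are covered by (Var), which applies by (a), or by (Value). The inequalities hold because a value is larger than each value in its environment.

*Exit from an application or a nonterminal.* Let $u'$ be $u.c$ or $u.n$. Apply (Result) to the judgements given by (b) and (c) for $u'$. The inequalities compose. A path from an entry site to an exit site of $u$ either passes through $u'$ or ends with the result edge of $u$. In the first case $H';H''$ covers it. In the second case an arc of $H'$ into $\bullet$ covers it. ∎

## Appendix B. Proof of Theorem 7.1

We use a theorem of Lee [12] (see also [2, §1]). A finite annotated graph satisfying the size-change condition has a ranking function of the form $\min(\max S_1,\max S_2,\ldots)$. Each $S_i$ is a finite set of lexicographically ordered tuples of parameters and constants. The function decreases on every transition that satisfies one of the size-change graphs.

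Add 1 to all entries and pad the tuples with zeros to a common length $d$. We obtain a constant $c$ and ranks $r(u)\in\mathbb N^d$ whose entries are at most $\|s_u\|+c$. The rank decreases lexicographically from each node to its children.

For $r=(r_1,\ldots,r_i,0,\ldots,0)$ with $r_i>0$, put
$$r[m]=(r_1,\ldots,r_{i-1},r_i-1,m+c,\ldots,m+c).$$
Every tuple below $r$ whose entries are at most $m+c$ is at most $r[m]$. Define $B(0,m)=m+1$ and, for $r\ne0$,
$$B(r,m)=1+m+2b+B(r[2b],2b),\qquad\text{where }b=B(r[m],m).$$
This is a $d$-fold nested recursion, so $B$ is multiply recursive [18].

We claim that if $r(u)\le r$ and $\|s_u\|\le m$, then $B(r,m)$ bounds both $\|v_u\|$ and the number of nodes in the subtree of $u$. Use induction on $r$. The claim is clear for a leaf, and a node of rank 0 is a leaf.

A child $u.r$, $u.d$ or $u.n$ has a state of size at most $m$, and hence rank at most $r[m]$. So it obeys the bound $b$. A child $u.c$ has a state of size at most $\|v_{u.r}\|+\|v_{u.d}\|\le2b$, and hence rank at most $r[2b]$. So it obeys the bound $B(r[2b],2b)$. The claim follows.

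Take $f(m)=B((m+c,\ldots,m+c),m)$. ∎

## Appendix C. Proof of Lemma 7.2

*A typing.* Take an atom $\iota$ and the following equations, for $i\in\{0,1\}$:
$$\begin{gathered}
o=(\iota\to\iota)\to\iota\to\iota,\qquad \mathit{Nat}=o\to\mathit{Br}\to o,\qquad \mathit{Br}=\mathit{Nat}\to o,\\
D_i=\mathit{Nat}\to S_i\to o,\qquad S_i=U_i\to o,\qquad U_i=D_{1-i}\to S_i\to o,\\
T=T\to T_1,\qquad T_0=T\to T_1,\qquad T_1=\mathit{Nat}\to T_2,\qquad T_2=D_0\to o.
\end{gathered}$$
The names $T_0,T_1,T_2$ are kept distinct from all others. Apart from these, arrow types with the same two components receive the same name. The parts of $E\,C$ are typed as follows.

- $c_0:o$, $\ \mathsf{inc}:o\to o$, $\ \overline0:\mathit{Nat}$ and $\mathsf{succ}:\mathit{Nat}\to\mathit{Nat}$.
- If $y:D_{1-i}$, $s:S_i$ and $f,e:D_i$, then $\langle y,s\rangle:S_i$, and both $f*y$ and $\Lambda y.e$ have type $D_i$. Each copy of $\mathsf{nil}$ has type $S_0$ or $S_1$, as required.
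- Each copy of $\mathsf{conv}$ has type $D_i\to D_{1-i}$ for the required $i$. If $a$ has this type, so does $a^+$.
- $W:T$ and $\lambda w.ww:T_0$. In $W$, the abstractions over $n$, $y$ and $p$ have types $T_1$, $T_2$ and $\mathit{Br}$. Its free variables have types $g:D_0\to D_0$ and $k:D_0\to o$.
- $\mathsf{jump}:(D_0\to D_1)\to D_1$, and $\mathsf{tick},\mathsf{zero}:D_0$.
- Let $\sigma=(D_0\to D_1)\to(D_1\to D_0)\to\mathit{Nat}\to S_1\to o$. Then $\mathsf{last}:\sigma$, $\ \mathsf{step}:\sigma\to\sigma$, $\ C:(\sigma\to\sigma)\to\sigma\to\sigma$, $\ A:\sigma$ and $E\,C:o$.

Three components of the type graph contain cycles.

- The component $\{\mathit{Nat},\ \mathit{Br}\to o,\ \mathit{Br}\}$ is a single even cycle.
- In the component of the $D_i$, give $D_i$, $S_i\to o$ and $U_i$ the colour $i$, and give $S_i$ the colour $1-i$. The parity of each edge is the sum of the colours of its ends, so all closed walks are even.
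- The remaining component is $\{T\}$.

Thus every odd closed walk stays at $T$. The only abstraction of type $T$ is $W$.

*Where $W$ can be stored.* Let $Y$ consist of the variables of type $T$ or $\mathit{Br}$. These are $w$, $t$, and the variables $h$ of $\overline0$ and $\mathsf{succ}$. We claim that $W\in\mathit{In}(x)$ implies $x\in Y$, by induction on the definition of $\mathit{In}$.

If $W\in\mathit{Val}(x)$, then $x$ has type $T$ by Lemma 6.2(1). Otherwise some $v\in\mathit{Val}(x)$ has a free variable in $Y$. The only such abstractions are those over $n$, $y$ and $p$ in $W$. No variable has type $T_1$ or $T_2$, so $x$ has type $\mathit{Br}$. This proves the claim.

*The odd loops.* Suppose a loop of $\mathit{flow}(E\,C)$ has an arc $a\xrightarrow{1}a$. This arc is composed of arcs through one place at each vertex of the closed walk. By Lemma 6.2(2), the types of those places lie on an odd closed walk of the type graph. So each place has the form $(x,W)$, and each vertex has a free variable in $Y$.

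Variables and abstractions have no outgoing edges, and the nonterminals have no free variable in $Y$. The vertices are therefore among
$$w\,w,\qquad t\,t,\qquad t\,t\,p,\qquad R=t\,t\,p\,(g\,y),\qquad M=n\,(k\,y)\,(\lambda p.R),\qquad h\,q.$$
Lemma 6.2(1) restricts the values of their operators.

- The $c$-edges from $w\,w$, $t\,t$ and $t\,t\,p$ end at abstractions.
- The $c$-edges from $M$ end at the variable $z$ of $\overline0$ or at $h\,q$.
- The $c$-edges from $h\,q$ end at $R$, and those from $R$ end at $M$.

The only $r$- or $d$-edges within the list are $R\to_r t\,t\,p\to_r t\,t$. Hence the closed walk goes around the cycle
$$M\to_c h\,q\to_c R\to_c M.$$

We inspect the size-change graphs on these three kinds of edge.

1. Every derivation of $n\,(k\,y)\Downarrow\lambda h.hq$ uses $n\Downarrow\lambda z.\lambda h.hq$, which carries $n\xrightarrow{\downarrow}q$. This arc is retained on the edge $M\to_c h\,q$.
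2. Every evaluation of $q$ carries $q\xrightarrow{=}\epsilon$. So $h\,q\to_c R$ carries $q\xrightarrow{=}p$.
3. Every derivation of $t\,t\,p\Downarrow\lambda y.M$ binds $n$ to the operand $p$, and so carries $p\xrightarrow{=}n$. This arc is retained on the edge $R\to_c M$.

The loop therefore has a strict arc from $n$, $q$ or $p$ to itself, according to where it starts. So $E\,C$ is accepted.

*The number of calls.* By claims (a) and (c) of Appendix A and Lemma 6.2(1), the result of $E\,c_m$ has a code of type $o$, and its bindings respect types. A value with a code of type $o$ is either a copy of $c_0$, or the body of $\mathsf{inc}$ with $r$ bound to another such value. If there are $l$ nested bindings of $r$, the value is β-equal to $c_l$. Each of these bindings was made by a separate call. Distinct Church numerals are not β-equal, so the claim follows. ∎

## Appendix D. Proof of Lemma 7.3

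*The functionals.* Let $X_0=\mathbb N^{\mathbb N}$, and let $X_{k+1}$ be the set of all maps $X_k\to X_k$. For a sequence $(F_x)_{x\in\mathbb N}$ in $X_k$, define its diagonal limit by
$$(\lim_xF_x)(m)=F_m(m)\quad(k=0),\qquad(\lim_xF_x)(V)=\lim_xF_x(V)\quad(k>0).$$
The limit of a constant sequence is that constant. For $F\in X_{k+1}$ and $V\in X_k$, define
$$F^0(V)=V,\qquad F^{\alpha+1}(V)=F(F^\alpha(V)),\qquad F^\mu(V)=\lim_xF^{\mu[x]}(V).$$
Let $J_k\in X_{k+2}$ be given by $J_k(F)=F^\omega$.

Induction on $\gamma\le\omega^\alpha$ gives $F^{\omega^\alpha\cdot l+\gamma}=F^\gamma\circ F^{\omega^\alpha\cdot l}$. Hence $F^{\omega^\alpha\cdot l}=(F^{\omega^\alpha})^l$. Induction on $\alpha$ now gives
$$J_k^\alpha(F)=F^{\omega^\alpha}.\tag{3}$$
Indeed, the successor step is
$$(F^{\omega^\alpha})^\omega(V)=\lim_xF^{\omega^\alpha\cdot(x+1)}(V)=F^{\omega^{\alpha+1}}(V),$$
and the limit step follows from $\omega^\mu[x]=\omega^{\mu[x]}$.

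Define $\Phi\in X_1$ by $\Phi(V)(x)=1+V(x+1)$. Then $\Phi^\alpha(L_0)=L_\alpha$, by induction on $\alpha$. Applying (3) $m+1$ times yields
$$J_m\,J_{m-1}\cdots J_0\,\Phi\,L_0=L_{\omega_{m+1}}.\tag{4}$$

*Representation.* From now on, equality of expressions means β-equality, and $\mathit{suc}$ and $j$ are replaced by their definitions. Write $\overline{x+1}=\mathsf{succ}\,\overline x$. For closed $t$, define $t\Vdash_kF$ as follows.

- $t\Vdash_0F$ if $t\,\overline x\,s=c_{F(x)}$ for all $x$ and all closed $s$.
- $t\Vdash_{k+1}F$ if $t*y\Vdash_kF(V)$ whenever $y\Vdash_kV$.

These relations respect β-equality, and they have four further properties.

**(i)** *If $t_x\Vdash_kF_x$ and $t\,\overline x\,s=t_x\,\overline x\,s$ for all $x$ and all closed $s$, then $t\Vdash_k\lim_xF_x$.*

For $k=0$ this is the definition. For the inductive step, note that
$$(t*y)\,\overline x\,s=t\,\overline x\,\langle y,s\rangle=(t_x*y)\,\overline x\,s,$$
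and apply the induction hypothesis to $t*y$.

**(ii)** *If $e[y'/y]\Vdash_kF(V)$ whenever $y'\Vdash_kV$, then $\Lambda y.e\Vdash_{k+1}F$.*

We have $((\Lambda y.e)*y')\,\overline x\,s=e[y'/y]\,\overline x\,s$. Apply (i) to a constant sequence.

**(iii)** *Let $a_0=\mathsf{conv}$ and $a_{k+1}=a_k^+$. If $t\Vdash_kF$, then $a_kt\Vdash_kF$.*

For $k=0$, use $a_0\,t\,\overline x\,s=t\,\overline x\,\mathsf{nil}$. For the inductive step, $a_{k+1}t=\Lambda y.\,a_k(t*(a_ky))$. Apply the induction hypothesis twice, and then (ii).

**(iv)** *$\mathsf{zero}\Vdash_0L_0$, $\ \mathsf{tick}\Vdash_1\Phi$ and $\mathsf{jump}\,a_k\Vdash_{k+2}J_k$.*

The first two follow from the definitions and (ii). For the third, induction on $l$ gives $\mathsf{iter}\,g\,g'\,\overline l\,y=g'(g^ly)$. Suppose $f\Vdash_{k+1}F$ and $y\Vdash_kV$, and put $g=\lambda z.\,f*(a_kz)$. Let $t$ be the part $\lambda x.\lambda s.\,\cdots$ of $\mathsf{jump}\,a_k$, with these $f$ and $y$ substituted. Then
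$$t\,\overline x\,s=a_k\,(g^{x+1}y)\,\overline x\,s.$$
By (iii), $a_k(g^{x+1}y)\Vdash_kF^{x+1}(V)$. So $t\Vdash_kF^\omega(V)$ by (i). Two uses of (ii) finish the proof of (iv).

*The computation.* Unfolding the $m$ applications of $\mathsf{step}$ gives
$$E\,c_m=\mathsf{jump}\;a_m\;\overline m\;\langle t_{m-1},\langle\ldots\langle t_0,\langle\mathsf{tick},\langle\mathsf{zero},\mathsf{nil}\rangle\rangle\rangle\ldots\rangle\rangle,$$
where $t_i=a_{i+2}(\mathsf{jump}\,a_i)$. By (iii) and (iv), $t_i\Vdash_{i+2}J_i$. With $*$ associating to the left, the right side equals
$$\big((\mathsf{jump}\,a_m)*t_{m-1}*\cdots*t_0*\mathsf{tick}*\mathsf{zero}\big)\ \overline m\ \mathsf{nil}.$$
By (4), this is the Church numeral of $L_{\omega_{m+1}}(m)=L_{\varepsilon_0}(m)$. ∎
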